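# Local Pruning That Hides the Partition in Distributed Mining of Association Rules

Claude

*Autonomous unpublished manuscript*

**Abstract**—Secure protocols for mining horizontally partitioned data save work by local pruning: they publish the itemsets that are frequent at some site and test only those. This list can disclose how the data is divided, however securely it is computed. This paper shows that error-free local pruning can hide the division. If a public global threshold is split into uniformly random secret quotas, the list tells a semihonest coalition nothing beyond what follows from its own data and the pooled data of the other sites. Among monotone error-free rules that hide the division, this rule is the unique optimum. With $N$ sites, any error-free rule, private or not, prunes on its worst division of a given support with at most $(N/(N-1))^{N-1}<e$ times the probability of this one. The constant is sharp. For growing databases, given a trusted dealer and anonymous alarms, the same quotas detect a threshold crossing exactly, with the least expected number of alarms among clock-free protocols that hide the division.

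**Index Terms**—Data mining, privacy, local pruning, distributed monitoring.

## 1 Introduction

An itemset that is frequent in a union of databases is frequent in at least one of them. The FDM algorithm [2] uses this fact to discard candidates: each site nominates its locally frequent itemsets, and only nominated itemsets are tested globally. Kantarcioglu and Clifton [1] made FDM private by combining a secure union of the nominations with a secure threshold test. Tassa [3] later removed the side information that their union protocol gives to individual sites.

Both protocols publish the union, and the union is itself sensitive. Suppose three insurers hold 100 records each and the support threshold is 5 percent. A certain complication occurs six times, never at the first insurer. It is not globally frequent, so it does not belong in the result. If the other insurers have three cases each, it is pruned. If one of them has all six, it appears in the union, and the first insurer learns that a competitor has a high complication rate.

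The disclosure can be total. Give each of $N$ sites $m\ge2$ transactions. For every pair of transactions, create an item that occurs in just that pair, and set the support threshold to $2/m$. Nothing is globally frequent, yet the union lists exactly the pairs of transactions that are stored together.

The remedy offered in [1, Section 5] is to give up local pruning and run a secure comparison for every candidate. This paper asks whether pruning can be kept. *Can sites prune locally, without ever losing a frequent itemset, so that the outcome says nothing about how the data is partitioned? If so, how much pruning is lost?*

### 1.1 Overview

Let $T$ be the support count that makes an itemset frequent. FDM divides this threshold among the sites in fixed proportions. We instead choose, for each candidate, a uniformly random way of writing $T-1$ as an ordered sum of $N$ nonnegative integers. Each site learns only its own part, called its *quota*, and nominates the candidate if its count exceeds the quota.

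A frequent itemset exceeds some quota. An itemset with global count $a<T$ is pruned with probability

$$\prod_{j=1}^{N-1}\left(1-\frac{a}{T-1+j}\right)\ \ge\ \left(1-\frac aT\right)^{N-1},$$

wherever its occurrences are stored. For the insurers, this is $3/8$ in both cases.

Section 3 gives the method and proves its optimality among monotone rules. Section 4 treats collusion and shows that one secure sum, repeated at most twice on average, generates nearly optimal quotas. Section 5 shows that independent shared keys cannot replace this interaction. Section 6 proves the sharp comparison with nonprivate pruning and solves the corresponding problem for growing databases.

## 2 Background and Related Work

The closest protocols are [1] and [3], which protect the computation of the union and keep FDM's nomination rule. We change the rule.

Independence from the partition has been obtained before for approximate answers. Zhao et al. find globally frequent items by sampling and sketching [4], and a later sketch method has accuracy and cost independent of the split [5]. Cohen, Shechner, and Stemmer [6] track a distributed count approximately by Bernoulli sampling, and use the fact that the outcome does not depend on which site receives an event. Sampling can miss a frequent itemset, and Section 5 shows that this is unavoidable with independent coins or keys. Random local thresholds have also been used for approximate counting [7]. Exact threshold detection without privacy is studied in [8], and differentially private monitoring in [9].

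Secure aggregation of linear sketches [10] hides the partition in another way, with every site contributing to every counter. Our subject is local pruning, where a candidate is dismissed because no site reports it. Our lower bounds do not cover filters based on aggregation.

Random vectors whose joint survival function depends only on the sum of its arguments are called *Schur-constant*. Their representation as mixtures of uniform distributions on simplices is known, both for integers [11] and for reals [12]. Part 1 of Theorem 3.3 applies that representation, and we include its short derivation.

Theorem 6.1 is the main technical result. It determines, within a factor $e$, the fractional covering number of a lattice simplex by inverted simplices. Its conditioning step is in the spirit of Schönheim's bound for covering designs [13]. For real simplices, Ambrus [14] gives a covering bound linear in the ratio of sizes, whereas we need one of degree $N-1$. The same constant occurs in Wang and Xue's bound for covering all of space by translates of a simplex [15].

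### 2.1 Distributed Mining

There are $N\ge3$ sites with databases $DB_1,\dots,DB_N$, whose multiset union is $DB$. For a support threshold $s>0$, put $T=\lceil s|DB|\rceil$ and $n=T-1$. We call $n$ the *budget*. Unlike [1], we take $|DB|$ to be public. The individual sizes may remain secret.

As in [1], $L_{(k)}$ is the set of globally frequent $k$-itemsets, and $CG_{(k)}$ is the set of $k$-itemsets whose $(k-1)$-subsets are all globally frequent. For one candidate, $x=(x_1,\dots,x_N)$ is its vector of local support counts and $|x|=\sum_i x_i$. Vectors are compared coordinatewise, and $\mathbf e_i$ is the $i$th unit vector.

### 2.2 Random Compositions

A *composition* of $r$ into $d$ parts is a vector of $d$ nonnegative integers with sum $r$. There are $\binom{r+d-1}{d-1}$ of them. For $0\le a\le r$, define

$$u_{d,r}(a)=\frac{\binom{r-a+d-1}{d-1}}{\binom{r+d-1}{d-1}}=\prod_{j=1}^{d-1}\left(1-\frac a{r+j}\right),$$

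and put $u_{d,r}(a)=0$ for $a>r$.

**Lemma 2.1.** *Let $q$ be a uniform composition of $r$ into $d$ parts, and let $x\ge0$ be an integer vector.*

1. *$\Pr[q\ge x]=u_{d,r}(|x|)$. If $|x|\le r$, then given $q\ge x$, the vector $q-x$ is a uniform composition of $r-|x|$.*
2. *Given the values of some parts, the other parts form a uniform composition of the remainder.*

**Proof.** The map $q\mapsto q-x$ is a bijection from the compositions with $q\ge x$ to the compositions of $r-|x|$. Deleting the given parts is a bijection in the same way. □

## 3 Oblivious Local Pruning

### 3.1 Problem Definition

**Definition 3.1.** *A* pruning rule *has a random setup $(\omega_1,\dots,\omega_N)$, independent of the counts. Site $i$ receives $\omega_i$, which determines a set $S_i$ of nonnegative integers with $0\in S_i$. The site is* silent *if $x_i\in S_i$ and nominates the candidate otherwise. The* pruning probability *is*

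$$\pi(x)=\Pr[x_i\in S_i\text{ for all }i].$$

*The rule is:*

- sound *if $\pi(x)=0$ whenever $|x|\ge T$;*
- monotone *if each $S_i$ is an initial interval $\{0,\dots,q_i\}$;*
- oblivious *if $\pi(x)$ depends only on $|x|$;*
- oblivious to a coalition $C$ *if $\Pr[x_j\in S_j\text{ for all }j\notin C\mid(\omega_i)_{i\in C}]$ almost surely depends on $x$ only through $\sum_{j\notin C}x_j$.*

The condition $0\in S_i$ says that a site never nominates an itemset absent from its data. The setup may be arbitrarily correlated. We require the properties for all count vectors, but only local counts up to $T$ matter. Thus the lower bounds also hold for known database sizes when every site has at least $T$ transactions.

Since the silent vectors form a product set, soundness is equivalent to

$$\sum_i\sup S_i\le n\quad\text{almost surely}.\tag{1}$$

An oblivious rule discloses one random bit correlated with the global count. Some such disclosure is the price of useful pruning. By (1), the product set contains at most one vector of sum $n$. A sound rule that treats all nonzero infrequent count vectors alike therefore prunes them with probability at most $1/\binom{n+N-1}{N-1}$.

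### 3.2 Method

The *uniform rule* is the monotone rule in which $q$ is a uniform composition of $n$ and $\omega_i=q_i$.

> **Protocol 1** Finding the frequent itemsets of size $k$
>
> *Phase 0: Setup.* For each $X\in CG_{(k)}$, draw an independent uniform composition $q(X)$ of $n$. Give $q_i(X)$ to site $i$.
>
> *Phase 1: Nomination.* Site $i$ nominates each $X$ whose local count exceeds $q_i(X)$.
>
> *Phase 2: Union.* Securely compute and publish the union of the nominations.
>
> *Phase 3: Test.* For each $X$ in the union, securely test whether its global count is at least $T$. Publish the itemsets that pass.

**Theorem 3.2.** *The uniform rule is sound, has $\pi(x)=u_{N,n}(|x|)$, and is oblivious to every coalition. Protocol 1 always outputs $L_{(k)}$.*

**Proof.** Soundness follows from (1), and the formula from Lemma 2.1. For a coalition $C$ other than the set of all sites, the same lemma gives

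$$\Pr[q_j\ge x_j\text{ for all }j\notin C\mid q_C]=u_{N-|C|,\;n-|q_C|}\Big(\sum_{j\notin C}x_j\Big).\tag{2}$$

Every frequent itemset is a candidate and survives Phase 2. Phase 3 removes all others. □

Rules are then obtained from the frequent itemsets by the confidence test of [1, Section 3.3].

The quotas must be fresh. If candidates with counts $x$ and $x'$ shared them, both would be pruned with probability $u_{N,n}(\sum_i\max(x_i,x_i'))$, which depends on the partition.

### 3.3 Optimality

One might expect the best rule to depend on the support of the itemset. Among monotone rules, a single rule is best for all supports.

**Theorem 3.3.** *Let a sound oblivious rule have $\pi(x)=\psi(|x|)$.*

1. *If the rule is monotone, then $\psi(a)\le u_{N,n}(a)$ for all $a$. Equality for even one $a$ with $1\le a\le n$ forces $q$ to be a uniform composition of $n$.*
2. *Without monotonicity, $\psi(a)\le u_{N-1,n}(a)$ for all $a$.*

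**Proof.** We have $\psi(0)=1$ and $\psi(a)=0$ for $a>n$. Write $\nabla\psi(a)=\psi(a)-\psi(a+1)$. Taking tail sums $d$ times gives

$$\psi(a)=\sum_{r=a}^n\binom{r-a+d-1}{d-1}\nabla^d\psi(r)=\sum_{r=0}^np_r\,u_{d,r}(a),\tag{3}$$

where $p_r=\binom{r+d-1}{d-1}\nabla^d\psi(r)$. Setting $a=0$ shows that $\sum_rp_r=1$. Since $u_{d,r}(a)$ is nondecreasing in $r$, the condition $\nabla^d\psi\ge0$ implies $\psi\le u_{d,n}$.

For a monotone rule, inclusion-exclusion gives

$$\Pr[q=y]=\sum_{A\subseteq\{1,\dots,N\}}(-1)^{|A|}\psi(|y|+|A|)=\nabla^N\psi(|y|).$$

So we may take $d=N$. If $1\le a\le n$ and $r<n$, then $u_{N,r}(a)<u_{N,n}(a)$. Equality therefore forces $p_n=1$, and the last display makes $q$ uniform on the compositions of $n$.

For any rule, inclusion-exclusion and $0\in S_i$ give

$$\Pr[r\in S_N,\ 1\notin S_1,\dots,1\notin S_{N-1}]=\nabla^{N-1}\psi(r).$$

So we may take $d=N-1$. □

## 4 Security against Collusion

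We use the semihonest model and treat Phases 0, 2, and 3 as ideal computations that reveal only their outputs. Generic protocols realize these computationally against any semihonest coalition, assuming oblivious transfer [16]. The union protocol of [1] is not suitable, because the intersection sizes it reveals depend on the partition.

**Theorem 4.1.** *Run Protocol 1 for $k=1,2,\dots$ with ideal subprotocols. The view of any semihonest coalition $C$ can be simulated perfectly from its own databases and the multiset $\bigcup_{j\notin C}DB_j$. In particular, its distribution is unchanged when transactions are moved among the sites outside $C$.*

**Proof.** We may assume some site lies outside $C$. The simulator can compute all global counts, and hence all $L_{(k)}$ and $CG_{(k)}$. By Theorem 3.2, these are the sets that occur in every real execution.

For each candidate independently, the simulator draws $q_C$ from its marginal distribution. It declares all other sites silent with the probability in (2), which requires only their pooled count. It places the candidate in the union unless both the coalition and the other sites are silent. The outcomes of Phase 3 follow from the global counts.

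For each candidate, this produces the real joint distribution of the coalition's quotas and the published bits. Real quotas are also independent across candidates, so the whole view has the real distribution. □

The empty coalition covers an outside party, such as an agency that receives the published lists.

### 4.1 Generating Quotas with a Secure Sum

Phase 0 depends on the data only through $T$, so quota vectors can be prepared before any itemsets are counted. At an arbitrarily small loss, it needs only the secret-sharing sum described in [1, Section 4]. Over private channels, that protocol reveals only the sum to any semihonest coalition.

Fix an integer $h\ge1$, and put $\mu=8hT$ and $M=4N\mu$.

1. Each site draws $G_i\in\{0,\dots,M\}$ with $\Pr[G_i=v]$ proportional to $(1-1/\mu)^v$.
2. The sites compute $R=\sum_iG_i$ by a secure sum with modulus greater than $NM$. They start again unless $hT\le R\le M$.
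3. With $w=\lfloor R/T\rfloor+1$, site $i$ sets $q_i=\lfloor G_i/w\rfloor$.

**Theorem 4.2.** *This setup uses at most two secure sums in expectation. The resulting rule is sound and oblivious to every coalition, and*

$$\pi(x)\ge\max\{0,\ 1-(1+1/h)|x|/T\}^{N-1}.$$

**Proof.** We have $|q|\le R/w<T$, so the rule is sound.

The probability of a vector $G$ depends only on its sum, and the truncation excludes no composition of $R\le M$. Given an accepted $R$, the vector $G$ is therefore a uniform composition of $R$. Rejected attempts are independent of it.

Now $q\ge x$ holds exactly when $G\ge wx$. By Lemma 2.1, given $R$ and $G_C$, the sites outside $C$ are all silent with probability $u_{N-|C|,R-|G_C|}(w\sum_{j\notin C}x_j)$. This proves obliviousness. The bound on $\pi$ follows from $u_{N,R}(b)\ge\max\{0,1-b/(R+1)\}^{N-1}$ and $w/(R+1)\le(1+1/h)/T$.

Truncation lowers the mean of a geometric variable, so $E[G_i]\le\mu$. Markov's inequality gives $\Pr[R>M]\le1/4$. Each value of $G_1$ has probability at most $2/\mu$, so $\Pr[R<hT]\le2hT/\mu=1/4$. Each attempt thus succeeds with probability at least $1/2$. □

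The proof of Theorem 4.1 applies to this setup as well, with the new conditional probability in place of (2).

## 5 Difficulties with Shared Keys

It would be convenient to derive quotas without interaction, as one derives additive masks from pairwise keys. Call a rule *keyed* if there are mutually independent keys $\kappa_A$, one for each nonempty set $A$ of sites, and $\omega_i=(\kappa_A:i\in A)$. This includes private coins, pairwise keys, and a common random string.

**Theorem 5.1.** *Let a keyed rule be oblivious to each single site. Then $\pi(x)=E[\rho^{|x|}]$ for some random variable $\rho\in[0,1]$. If it prunes itemsets of count $T$ with probability at most $\delta$, then $\pi(x)\le\delta^{|x|/T}$ for $1\le|x|\le T$. In particular, if it is sound, it never prunes an itemset that occurs in $DB$.*

**Proof.** Let $I_j(a)$ be the indicator of $a\in S_j$. Write $E_i$ for expectation given $\omega_i$, and $E_0$ for expectation given the key common to all sites. Each $E_i$ integrates out some independent keys. Hence these operators commute, and $E_1\cdots E_N=E_0$.

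By hypothesis, $E_i\prod_{j\ne i}I_j(x_j)$ is a random function $\varphi_i$ of $\sum_{j\ne i}x_j$. Put the whole count at one site $j\ne i$. Since $I_l(0)=1$ for all $l$,

$$\varphi_i(a)=E_iI_j(a)=E_iE_jI_j(a)=E_j\varphi_i(a).$$

Thus $\varphi_i(a)$ is fixed by all $N$ operators, and so $\varphi_i(a)=E_0I_j(a)$ for every $j\ne i$. Given two sites, we can choose $j$ different from both. All the $\varphi_i$ therefore equal one function $\varphi$, determined by the common key.

Conditioning first on $\omega_3$, or instead on $\omega_1$, gives

$$\varphi(a+b)=E_0[I_1(a)I_2(b)]=E_0[I_1(a)\varphi(b)]=\varphi(a)\varphi(b).$$

So $\varphi(a)=\rho^a$ with $\rho=\varphi(1)$, and

$$\pi(x)=E[I_1(x_1)\varphi(|x|-x_1)]=E[\rho^{|x|}].$$

Jensen's inequality gives $E[\rho^a]\le(E[\rho^T])^{a/T}$ for $1\le a\le T$. □

Bernoulli sampling attains the bound, with each site silent independently with probability $\delta^{x_i/T}$. For three sites and an itemset at one tenth of the threshold, sampling with $\delta=2^{-40}$ prunes with probability $1/16$. The uniform rule makes no errors and prunes with probability at least $0.81$.

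## 6 Pruning and Communication Costs

### 6.1 The Price of Hiding the Partition

We now compare the uniform rule with rules that have no privacy requirement. The competing rule may be randomized, nonmonotone, and designed for one particular global count. It is judged on its worst partition of that count.

**Theorem 6.1.** *For every sound rule and every $0\le a\le n$,*

$$\min_{|x|=a}\pi(x)\ \le\ \left(\frac N{N-1}\right)^{N-1}u_{N,n}(a).$$

*For each $N$, no smaller constant works for all $a$ and $n$.*

The constant is $9/4$ for three sites and increases to $e$.

**Proof.** Replacing $S_i$ by $\{0,\dots,\max S_i\}$ preserves (1) and does not decrease $\pi$. So it suffices to consider distributions on quota vectors with $|q|\le n$. Let $V(a,n)$ be the maximum of $\min_{|x|=a}\Pr[q\ge x]$ over these distributions. The maximum exists by compactness and is positive.

Fix the gap $g=n-a$. For $y\ge0$, put

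$$D_y=\frac1{V(y,y+g)},\qquad B_y=\frac1{u_{N,y+g}(y)}=\prod_{j=1}^{N-1}\frac{y+g+j}{g+j}.$$

We must bound $B_y/D_y$. Note that $D_y\ge1$ and

$$\frac{B_{y+1}}{B_y}=\frac{y+g+N}{y+g+1}.\tag{4}$$

*Step 1: A recurrence.* Let $y\ge1$, and let $q$ attain $V(y,y+g)$. Fix a site $i$ and an integer $1\le v\le y$. The event $q_i\ge v$ has positive probability, as the choice $x=y\mathbf e_i$ shows. Given this event, $q-v\mathbf e_i$ is a sound rule with budget $y-v+g$. Hence some $x'$ with $|x'|=y-v$ satisfies

$$\Pr[q-v\mathbf e_i\ge x'\mid q_i\ge v]\le1/D_{y-v}.$$

The vector $x'+v\mathbf e_i$ has sum $y$, so

$$\frac1{D_y}\le\Pr[q\ge x'+v\mathbf e_i]\le\frac{\Pr[q_i\ge v]}{D_{y-v}}.$$

Multiply by $D_{y-v}$ and sum over $i$ and $v$. Since $\sum_{i,v}\Pr[q_i\ge v]\le E|q|\le y+g$, we obtain

$$D_y\ \ge\ J_y:=\frac N{y+g}\sum_{z=0}^{y-1}D_z.\tag{5}$$

*Step 2: A monotone ratio.* By (5),

$$J_{y+1}=\frac{(y+g)J_y+ND_y}{y+g+1}\ \ge\ \frac{y+g+N}{y+g+1}\,J_y.$$

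Comparison with (4) shows that $B_y/J_y$ is nonincreasing for $y\ge1$.

*Step 3: A starting point.* Let $y_0=\lfloor g/(N-1)\rfloor$. Since every $D_z\ge1$, we have $J_{y_0+1}\ge N(y_0+1)/(y_0+1+g)$. For $y>y_0$, Steps 1 and 2 and (4) now give

$$\frac{B_y}{D_y}\le\frac{B_{y_0+1}}{J_{y_0+1}}\le\Gamma:=B_{y_0}\,\frac{y_0+g+N}{N(y_0+1)}.\tag{6}$$

For $y\le y_0$, we have $B_y/D_y\le B_{y_0}\le\Gamma$, because $g\ge(N-1)y_0$. The Appendix verifies that $\Gamma\le(N/(N-1))^{N-1}$.

*Sharpness.* Let $n=Na$, and give every site the fixed quota $a$. Every $x$ with $|x|=a$ is then pruned, while $u_{N,Na}(a)\to(1-1/N)^{N-1}$ as $a\to\infty$. □

### 6.2 The Number of Secure Comparisons

Phase 3 spends one secure comparison on each surviving candidate. Say that a rule has *rate* $\lambda$ if $1-\pi(x)\le\lambda|x|$ for all $x$. The expected number of survivors is then at most $\lambda$ times the total support count of the candidates.

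**Theorem 6.2.** *The uniform rule has rate $(N-1)/(n+N-1)$. Any rate of a sound rule is at least $N/(2n+N)$, and at least $N/(n+N)$ if the rule is deterministic.*

By this measure, the uniform rule is within a factor $2-2/N$ of the best sound rule. It is at least as good as every deterministic rule, including that of FDM.

**Proof.** For $0\le b\le n$,

$$u_{N,n}(b)-u_{N,n}(b+1)=\frac{\binom{n-b+N-2}{N-2}}{\binom{n+N-1}{N-1}}\le\frac{N-1}{n+N-1}.$$

Summing over $b$ proves the first claim.

A rule of rate $\lambda$ has $\Pr[v\in S_i]=\pi(v\mathbf e_i)\ge1-\lambda v$. The trapezoid rule overestimates the integral of a convex function, so

$$E[\#S_i]\ge\sum_{v\ge0}\max\{0,1-\lambda v\}\ge\frac12+\frac1{2\lambda}.$$

By (1), $\sum_i\#S_i\le n+N$. Hence $\lambda\ge N/(2n+N)$.

In a deterministic rule, some site has $\max S_i\le n/N$. A count of $\max S_i+1$ at that site always survives, so $\lambda\ge N/(n+N)$. □

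If transactions have at most $\ell$ items, the counts of all $k$-itemsets sum to at most $\binom\ell k|DB|$. Protocol 1 then makes at most $(N-1)\binom\ell k/s$ comparisons in expectation at level $k$, however many candidates there are.

### 6.3 Growing Databases

Silence is especially valuable when data keeps arriving. Fix an itemset and an absolute threshold $T$. Transactions containing the itemset arrive one at a time, the $b$th at site $\sigma_b$, for a sequence $\sigma$ fixed in advance.

We allow any random setup. Sites have no clocks and act only on arrivals and messages. On an arrival, a site either stays silent or raises an *alarm*. An alarm starts an exchange of messages that finishes before the next arrival.

A protocol is *exact* if it always announces the threshold at arrival $T$ and no earlier. The announcement requires an alarm. A protocol is *oblivious* if the distribution of the set of alarm times $b\in\{1,\dots,T\}$ does not depend on $\sigma$. Anonymous channels hide who raises an alarm, but they do not provide this property.

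Protocol 2 uses a trusted dealer. Alarms and replies travel over private channels that hide which site is involved.

> **Protocol 2** Detecting the threshold, with parameter $K\ge1$
>
> *Start of a phase.* Let $r$ be $n$ minus the global count, and let $K'=\min(K,r+1)$. The dealer draws a uniform composition of $r-K'+1$ into $N+K'-1$ parts. It gives one part to each site and keeps $K'-1$ spares.
>
> *On an arrival.* If the site's part is positive, the site decreases it by one. Otherwise it raises an alarm.
>
> *On an alarm.* If a spare remains, the next spare replaces the site's part. Otherwise the dealer collects the counts and ends the phase. It announces the threshold if the total is $T$, and starts a new phase if not.

**Theorem 6.3.** *In this model, let*

$$A(N,T)=\sum_{z=N-1}^{N+T-2}\frac{N-1}{z}.$$

1. *Protocol 2 is exact and oblivious. The view of a semihonest coalition, even together with all alarm times, has the same distribution when arrivals are reassigned among the other sites.*
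2. *With $K=1$, the expected number of alarms is $A(N,T)$.*
3. *Every exact oblivious protocol raises at least $A(N,T)$ alarms in expectation. Every exact deterministic protocol, private or not, raises at least $A(N,T)$ alarms on some $\sigma$.*
4. *With $K=N-1$, Protocol 2 sends $O(N\log(2+T/N))$ messages in expectation.*

Part 4 matches the message bound of the nonprivate deterministic protocol in [8].

**Proof.** *Part 1.* A phase has at most $r-K'+1$ silent arrivals and ends at its $K'$th alarm. It therefore ends within $r+1$ arrivals, and the count cannot reach $T$ unnoticed.

Call a part *hidden* if it is a spare or is held outside the coalition. We claim that, given the view so far, the hidden parts form a uniform composition of some $m$ into $p$ parts. Here $m$ and $p$ depend only on the view and on which arrivals went outside the coalition.

By Lemma 2.1, this holds at the start of a phase and is preserved when a spare is shown to the coalition. An arrival outside the coalition is silent with probability $u_{p,m}(1)$, whichever site receives it. By the same lemma, silence leaves a uniform composition with parameters $(m-1,p)$. An alarm leaves one with parameters $(m,p-1)$ once the zero part is discarded. The claim follows by induction, and no transition probability depends on which outside site received an arrival. The empty coalition gives obliviousness.

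*Part 2.* Take the empty coalition. With $K=1$, after $b$ arrivals we have $p=N$ and $m=n-b$. The next arrival raises an alarm with probability

$$1-u_{N,n-b}(1)=\frac{N-1}{n-b+N-1}.\tag{7}$$

Summing over $0\le b\le n$ gives $A(N,T)$.

*Part 3.* Fix the first $b\le n$ arrivals, and regard all future coins as part of the resulting state. Let $q_i$ be the number of further arrivals that site $i$ would accept silently if it received no messages. A continuation with count vector $x$, where $|x|\le T-b$, causes no alarm exactly when $x\le q$.

Exactness gives $|q|\le n-b$ almost surely, and obliviousness makes $\Pr[q\ge x]$ depend only on $|x|$. So $q$ is a sound, monotone, oblivious rule with budget $n-b$. By Theorem 3.3, arrival $b+1$ raises an alarm with probability at least (7). Summing proves the first claim.

In a deterministic protocol with remaining budget $r$, some $q_i$ is at most $r/N$. Send arrivals to that site until it raises an alarm. This leaves $r+N$ at no less than $1-1/N$ times its previous value. Repeat until the threshold is reached, at $r=-1$. The number of alarms is at least

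$$\frac{\ln\frac{n+N}{N-1}}{\ln\frac N{N-1}}=\sum_{z=N-1}^{N+T-2}\frac{\ln(1+1/z)}{\ln(1+1/(N-1))}\ge A(N,T),$$

since $z\ln(1+1/z)$ is increasing.

*Part 4.* If $r<N-2$, all parts are zero and the phase is the last. Otherwise $K'=N-1$. For the empty coalition, the alarm probability in Part 1 is $(p-1)/(m+p-1)$. The alarms thus behave as the marked balls in draws without replacement from $r+N-1$ balls, of which $2N-3$ are marked. By symmetry of the gaps, the $(N-1)$th marked ball has expected position $(r+N)/2$. So the phase halves $r+N$ in expectation.

A phase starts only when $r+N\ge N$. By Markov's inequality, phase $j+1$ occurs with probability at most $2^{-j}(n+N)/N$. The expected number of phases is therefore at most $\log_2(1+n/N)+3$, and each uses $O(N)$ messages. □

### 6.4 Further Discussion

The comparisons with nonprivate rules are for the worst partition. When each itemset is spread in proportion to the database sizes, FDM prunes every infrequent candidate and the uniform rule does not. Theorem 3.3 shows that such a loss is inherent in hiding the partition. It grows with $N$, since only itemsets with count of order $T/N$ or less are pruned with constant probability.

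FDM also lets a site count only the candidates generated from its own locally frequent itemsets. That shortcut depends on the partition and must be dropped. A site may still defer counting a candidate when a known upper bound on its count, such as the count of a subset, does not exceed its quota.

## 7 Conclusions and Further Work

Local pruning can hide the partition without losing any frequent itemset. Uniform random quotas achieve this against every semihonest coalition and are the best monotone rule that does so. On worst-case partitions, they lose less than a factor $e$ in pruning probability against any sound rule.

Two questions remain. For nonmonotone oblivious rules, Theorem 3.3 places the optimum between $u_{N,n}$ and $u_{N-1,n}$, and we do not know whether the lower value is exact. Also, our setup costs a constant expected number of secure sums per candidate. Theorem 5.1 rules out replacing them by independent shared keys, but it leaves room for an efficient cryptographic generator that expands a short correlated seed into many quota vectors.

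## Appendix: The Constant in Theorem 6.1

Put $d=N-1$. We show that the quantity $\Gamma$ in (6) is at most $(N/d)^d$. If $g=0$, then $y_0=0$ and $\Gamma=1$.

Otherwise write $g=d(y_0+f)$ with $0\le f<1$, and let $\theta=f/(y_0+f)\in[0,1]$. Then $y_0/g=(1-\theta)/d$, so

$$B_{y_0}\le\left(1+\frac{y_0}g\right)^d=\left(\frac Nd\right)^d\left(1-\frac\theta N\right)^d\le\left(\frac Nd\right)^de^{-d\theta/N}.$$

The other factor of $\Gamma$ satisfies

$$\frac{y_0+g+N}{N(y_0+1)}=1+\frac{df}{N(y_0+1)}\le1+\frac{d\theta}N\le e^{d\theta/N}.$$

Multiplying the two bounds proves the claim. □
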